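# The cost of locality for one-dimensional lattice gases conditioned on a small current

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov process conditioned on an atypical current is described at long times by an optimally controlled process, called the driven process. We determine how well short-range forces can imitate this process in a class of one-dimensional exclusion processes. The rates are positive, of finite range, reflection symmetric and reversible for the Bernoulli measures. No gradient condition or integrability is assumed. At the density considered, the mobility $\sigma$ must have $\sigma''<0$ and lie strictly below its tangent elsewhere. We take the volume to infinity first and the bias $k$ to zero afterwards. The scaled cumulant generating function per site is then $\sigma k^2/2+C_*|k|^3+o(|k|^3)$, where $C_*>0$ is an explicit function of the transport coefficients. Controls of range much larger than $1/|k|$ attain this value. Controls of range $o(1/|k|)$ capture none of the cubic term, even if they depend on position and time. Their relative entropy rate with respect to the driven process is therefore at least $(C_*-o(1))|k|^3$ per site, and this bound is sharp. We also prove that the density fluctuations of the driven process on the scale $1/|k|$ converge to a hyperuniform Gaussian field.

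## I. Introduction

A Markov process conditioned on a rare value of a time-integrated observable behaves at long times like a second Markov process, the *driven process* [2]. Chetrite and Touchette [1] showed that this process solves an optimal control problem whose value is the scaled cumulant generating function (SCGF).

Their conclusions raise two questions about many-particle systems. The first, due to Evans [3], is whether an equilibrium system conditioned on a current reproduces, exactly or approximately, a system that is physically driven. The second is how much is lost by restricting the optimization to a simple class of controls. If physical driving is taken to mean local jump rates, these are the same question, because the loss incurred by a control equals its relative entropy rate with respect to the driven process.

We answer this question for one-dimensional exclusion processes with positive, finite-range, reflection-symmetric rates that are reversible for the Bernoulli measures. We work in infinite volume, at small bias $k$, and under a strict concavity condition on the mobility $\sigma$. Up to $o(|k|^3)$, the best value per site attained by controls of range $R$ is

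$$
\frac{\sigma k^2}{2}\quad\text{if } |k|^{-1/4}\le R\ll |k|^{-1},\qquad\quad
\frac{\sigma k^2}{2}+\frac{(\chi|\sigma''|)^{3/2}}{6\pi\sqrt D}\,|k|^3\quad\text{if } R\gg |k|^{-1}. \tag{1}
$$

Here $\chi$ is the compressibility and $D$ is the diffusion coefficient. The second expression is also the SCGF per site. Conditioning and suitable local driving thus agree at second order in $k$, and differ at third order by a universal amount. We discuss next how this relates to earlier work.

### A. Driving versus conditioning

Jack and Evans [4] distinguished current-biased ensembles from ordinary driven systems by a symmetry argument. Long-range effective interactions have been computed for exclusion processes at infinite bias [9], and are reviewed with the control formulation in [5]. These works do not bound the performance of an arbitrary local control. Such a bound, with its sharp constant, is our main result.

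### B. Universal current fluctuations

Appert-Rolland, Derrida, Lecomte and van Wijland [6] obtained the cubic term in (1) for the symmetric simple exclusion process from the Bethe ansatz. They also predicted, from fluctuating hydrodynamics, a scaling function for general diffusive systems. Its large-argument asymptotics give the general constant. The value of the constant is therefore theirs. We prove it with the infinite-volume limit taken first, for models that need be neither integrable nor gradient.

### C. Hyperuniformity

The correlations of current-biased diffusive systems were predicted by Bodineau, Derrida, Lecomte and van Wijland [7], and their hyperuniformity by Jack, Thompson and Sollich [8]. The closest rigorous work is that of Dagallier [10]. He treats the weakly asymmetric exclusion process on a ring of size $L$, with a bias of order $1/L$ in a restricted range, and obtains the dynamics of the fluctuations as well. We consider only the stationary law, but for a general class of models and in a volume that contains arbitrarily many correlation lengths.

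### D. Non-gradient methods

For non-gradient models the current must be corrected by local functions, as in Varadhan's method [11,12]. This method has given large deviations at leading order [13] and equilibrium fluctuations of quadratic fields [14]. Funaki, Gu and Wang [15] proved that the correctors converge at some algebraic rate.

The cubic term requires a specific and rather fast rate. We derive it in Appendix B from the compactness method of Avellaneda and Lin [16] and weighted estimates of Davies type [17]. Our multiscale replacement estimate is modelled on the second-order Boltzmann–Gibbs principle of Gonçalves and Jara [18].

## II. Conditioned and controlled lattice gases

### A. Equilibrium process

A configuration $\eta\in\{0,1\}^{\mathbb Z/L\mathbb Z}$ has $N$ particles, with $N/L\to\rho\in(0,1)$ as $L\to\infty$. For a function $h$, let $h^x$ be its value after exchanging the contents of the sites $x$ and $x+1$, and put $\nabla_xh=h^x-h$. This exchange produces the displacement $d_x=\eta_x-\eta_{x+1}$. With $\tau_x$ the translation by $x$, the generator is

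$$
\mathcal L=\sum_x c_x\nabla_x,\qquad c_x=\tau_xc. \tag{2}
$$

**Assumption (M).** The function $c$ is strictly positive and depends on finitely many sites. It is invariant under the exchange of the sites $0$ and $1$, and under the reflection $x\mapsto1-x$.

The Bernoulli measures, whose expectations we denote by $E_\rho$, are then reversible. For a local function $g$, write $\Gamma_g=\sum_x\tau_xg$. The transport coefficients are [12]

$$
\sigma(\rho)=\inf_gE_\rho\big[c\,(d_0+\nabla_0\Gamma_g)^2\big],\qquad \chi=\rho(1-\rho),\qquad D=\frac{\sigma}{2\chi}. \tag{3}
$$

The function $\sigma$ belongs to $C^2[0,1]$; a proof is included in Lemma 3.

**Assumption (C).** We have $\sigma''(\rho)<0$, and the tangent to $\sigma$ at $\rho$ lies strictly above $\sigma$ at every other point of $[0,1]$.

This assumption rules out phase separation. It holds at all densities if $\sigma''<0$ throughout, as for simple exclusion. For every model satisfying (M), it holds on a nonempty open set of densities. Indeed, $\sigma$ vanishes at $0$ and $1$ and is positive in between. For almost every small $p$, the function $\sigma(z)-pz$ therefore has a unique maximum, which is interior and, by Sard's theorem, nondegenerate.

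### B. Driven process

Let $TA_T$ be the total displacement of the particles during $[0,T]$. Its SCGF $\Lambda_k$ is the dominant eigenvalue of the tilted generator

$$
\mathcal L_kh=\sum_xc_x\big(e^{kd_x}h^x-h\big). \tag{4}
$$

If $r_k$ is the positive eigenfunction, the driven process has the rates $Q^*_x=c_xe^{kd_x}r_k^x/r_k$. It describes the process conditioned on $A_T=\partial_k\Lambda_k$ as $T\to\infty$ [2]. We denote its stationary law by $\pi$.

### C. Control designs

A *control* is a family of bounded, nonnegative exchange rates $Q_x(t,\eta)$, measurable in $t$, with the convention that $Q_x=c_x$ when $d_x=0$. It has *range* $R$ if $Q_x$ depends only on the sites within distance $R$ of $x$. It need not be homogeneous in space or time. Uniform fields, moving potentials, localized pumps and short-range feedback are all included.

Put $\mathsf h(a|b)=a\log(a/b)-a+b$. Starting from the uniform law, the payoff of a control is

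$$
\Phi(Q)=\limsup_{T\to\infty}\frac1T\,\mathbb E^Q\int_0^T\sum_x\big[kd_xQ_x-\mathsf h(Q_x|c_x)\big]\,dt. \tag{5}
$$

For any function $U$, the rates $Q^U_x=c_xe^{kd_x+\nabla_xU}$ satisfy the algebraic identity

$$
kd_xQ_x-\mathsf h(Q_x|c_x)=Q^U_x-c_x-Q_x\nabla_xU-\mathsf h(Q_x|Q^U_x). \tag{6}
$$

Choosing $U=\log r_k$ gives the control representation of [1,5] in the form

$$
\Lambda_k-\Phi(Q)=\liminf_{T\to\infty}\frac1T\,\mathbb E^Q\int_0^T\sum_x\mathsf h(Q_x|Q_x^*)\,dt. \tag{7}
$$

The right-hand side is the relative entropy rate of the controlled process with respect to the driven process. We write $\Lambda_k^R$ for the supremum of $\Phi$ over the controls of range $R$, so that $\Lambda_k^\infty=\Lambda_k$.

## III. Results

### A. Main ideas

This subsection is heuristic, apart from the definitions and elementary identities (8)–(10). Put

$$
a=\frac{|\sigma''|}{4},\qquad \kappa^2=\frac{\chi|\sigma''|}{D},\qquad C_*=\frac{D\kappa^3}{6\pi}, \tag{8}
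$$

with all coefficients evaluated at $\rho$.

A region of density $z$ can earn $k^2\sigma(z)/2$ per site. Since $\sigma$ is concave near $\rho$, a fluctuation $\delta\rho$ loses $ak^2\delta\rho^2$. It therefore pays to suppress fluctuations.

A mode of wave number $kq$ is an Ornstein–Uhlenbeck variable with variance $\chi$ and relaxation rate $k^2Dq^2$. Its optimal suppression is governed by the positive root $\beta_*(q)$ of

$$
2Dq^2\beta(1+2\chi\beta)=a. \tag{9}
$$

The relaxation rate becomes $k^2\Omega(q)$, where

$$
\Omega(q)=Dq^2(1+4\chi\beta_*)=D|q|\sqrt{q^2+\kappa^2}.
$$

The gain summed over all modes is $|k|^3$ times

$$
\int4D\chi^2q^2\beta_*^2\,\frac{dq}{2\pi}=\frac D2\int\Big(q^2+\frac{\kappa^2}2-|q|\sqrt{q^2+\kappa^2}\Big)\frac{dq}{2\pi}=C_*. \tag{10}
$$

A force of range $o(1/|k|)$ cannot measure these modes. It can shift their means, but it cannot reduce their variances.

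### B. SCGF and range of the controls

Define

$$
\Delta(k,L,R)=\frac{1}{|k|^3}\Big(\frac{\Lambda^R_k}{L}-\frac{\sigma k^2}{2}\Big).
$$

**Theorem 1.** *Assume (M) and (C), and let $R=R(k)$.*

*(a) If $R|k|\to0$, then $\limsup_{k\to0}\limsup_{L\to\infty}\Delta\le0$. If also $R\ge|k|^{-1/4}$, then $\lim_{k\to0}\limsup_{L\to\infty}|\Delta|=0$.*

*(b) If $R|k|\to\infty$, and in particular if $R=\infty$, then $\lim_{k\to0}\limsup_{L\to\infty}|\Delta-C_*|=0$.*

By (7), every dynamics of range $o(1/|k|)$ has relative entropy at least $(C_*-o(1))|k|^3$, per site and unit time, with respect to the driven process. A homogeneous dynamics of range at most $|k|^{-1/4}$ attains this bound. In particular, for a fixed range and sufficiently small $k\ne0$, no local dynamics is equivalent to the driven process, even on the logarithmic scale per unit volume.

### C. Density fluctuations

For a test function $\varphi$, put

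$$
Y_k(\varphi)=|k|^{1/2}\sum_x\varphi(|k|x)(\eta_x-\rho),\qquad \hat\varphi(q)=\int e^{-iqx}\varphi(x)\,dx.
$$

**Theorem 2.** *Assume (M) and (C), and let $\varphi\in C_c^\infty(\mathbb R)$. As $L\to\infty$ and then $k\to0$, the law of $Y_k(\varphi)$ under $\pi$ converges to a centered Gaussian law with variance*

$$
\int\frac{\chi\,|q|}{\sqrt{q^2+\kappa^2}}\,|\hat\varphi(q)|^2\,\frac{dq}{2\pi}. \tag{11}
$$

*The second moments converge as well. As in Theorem 1, the limit in $L$ is understood as a limsup of the error.*

The limiting structure factor vanishes linearly at $q=0$, so the limiting field is hyperuniform.

## IV. Conclusions

Under (M) and (C), and for small bias in infinite volume, we have shown that

- local driving reproduces conditioning on the current at second order, and fails at third order by the universal constant $C_*$;
- the threshold range for recovering the third order is $1/|k|$;
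- on this scale, the driven process has Gaussian hyperuniform fluctuations.

For variational computations, this means that enlarging a control design of range $o(1/|k|)$ cannot remove the error $C_*|k|^3$. The range itself has to grow.

Several questions remain. We do not determine the crossover at $R$ of order $1/|k|$. Theorem 2 concerns a scaling limit and does not prove hyperuniformity at fixed $k$. Finally, our controls may act at isolated places on the ring, but we do not treat open systems with particle reservoirs, interacting equilibrium measures or higher dimensions.

## Appendix A: Proofs

### 1. Notation and preliminary facts

By reflection we may take $k>0$. It suffices to work along sequences $k\to0$ on which $L=L(k)$ is as large as we please. In particular, we assume $L\ge k^{-2}$ and $|N/L-\rho|\le k^2$. Constants $C$ do not depend on $k$ or $L$.

We write $E$ for the uniform expectation on the ring, and
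$$\mathcal E(h)=\tfrac12\sum_xE[c_x(\nabla_xh)^2].$$
A *field* is a family $J=(J_x)$ with $(J_x)^x=-J_x$. Its divergence is $\operatorname{div}J=\sum_xJ_x$, so that $\mathcal Lh=\operatorname{div}(c\nabla h)$. For uniform or Bernoulli measures,

$$
E[h\operatorname{div}J]=-\tfrac12\sum_xE[J_x\nabla_xh]. \tag{A1}
$$

A local function that is odd under the exchange of $0$ and $1$ is identified with the field of its translates.

Let $\|\cdot\|_\rho$ be the Bernoulli $L^2$ norm. Let $F^\infty$, which depends on $\rho$, minimize $E_\rho[cF^2]$ over the closure of $\{d_0+\nabla_0\Gamma_g\}$. For every local $g$,

$$
E_\rho[cF^\infty\nabla_0\Gamma_g]=0,\qquad E_\rho[cF^\infty d_0]=\sigma(\rho). \tag{A2}
$$

The next two lemmas are proved in Appendix B.

**Lemma 1.** *For dyadic $\ell$ there are functions $g_\ell$ of range $C\ell$, independent of $\rho$, such that $F^\ell=d_0+\nabla_0\Gamma_{g_\ell}$ satisfies*
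$$|F^\ell|\le C\ell^3,\qquad \|F^\ell-F^\infty\|_\rho^2\le C\ell^{-5}.$$
*For each $\rho$ there is also a field $j_x=\tau_xj$ of range $C\ell$, with $\operatorname{div}j=0$ on all large rings and $\|j-cF^\ell\|^2_\rho\le C\ell^{-5}$. The constants are uniform in $\rho\in(0,1)$.*

**Lemma 2.** *Given $\rho\in(0,1)$ and $\delta>0$, there are a local $g$ and a divergence-free field $\gamma$, with finitely many nonzero components, all local, such that*
$$F=d_0+\nabla_0\Gamma_g,\qquad e=cF-Dd_0-\sum_x\tau_{-x}\gamma_x$$
*satisfy $\|F-F^\infty\|_\rho\le\delta$ and $\|e\|_\rho\le\delta$.*

For an interval $B$ of $m$ sites, let $E_B$ denote the average over all rearrangements of the particles inside $B$. We use three standard facts.

**(i)** The logarithmic Sobolev inequality for simple exclusion [19] states that, uniformly in the number of particles,
$$E_B\big[f\log(f/E_Bf)\big]\le Cm^2\sum_{x,x+1\in B}E_B(\nabla_x\sqrt f)^2.$$
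It implies the Poincaré inequality with constant $Cm^2$. By duality, if $E_Bh=0$, then $h=\operatorname{div}K$ for a field $K$ on the bonds of $B$ with $\sum_xE_BK_x^2\le Cm^2E_Bh^2$.

**(ii)** Under $E_B$ or a Bernoulli measure, a centered linear statistic with coefficients $u_x$ is sub-Gaussian on the scale $(\sum u_x^2)^{1/2}$ [20]. We need this under $E_B$ only for its second moment and for the number of particles in half of $B$.

**(iii)** If $B$ holds $n$ particles, the law of at most half of its sites has a bounded density with respect to the Bernoulli measure of density $n/m$. This density is a ratio of binomial probabilities, and Stirling's formula bounds it.

From now on, $\ell$ is a dyadic integer within a factor two of $k^{-0.21}$. Put $V=c(F^\ell)^2$. For a fixed $F=d_0+\nabla_0\Gamma_g$, put $W=cF^\ell F$. Interpolation in Lemma 1 gives $E_z(F^s-F^{s/2})^4\le Cs$ for all densities $z$. Hence

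$$
E_z(F^\ell)^2\le C,\qquad E_z(F^\ell)^4\le C\ell. \tag{A3}
$$

**Lemma 3.** *We have $\sigma\in C^2[0,1]$. Let $B$ contain the supports of $V$ and $W$, have $m\ge C_0\ell$ sites, and hold $n=zm$ particles. The second differences in $n$ of $E_BV$ are $O(m^{-2})$. Uniformly in $z$,*

$$
E_BV=\sigma(z)-\frac{\chi(z)\sigma''(z)}{2m}+o(m^{-1})+o(k),\qquad E_BW=\sigma(z)+O(m^{-1})+o(k^{1/2}).
$$

*Proof.* Let $|h|\le1$ depend on $s$ sites of $B$, and put $\bar h(z)=E_zh$. The second difference of $E_Bh$ is the mean mixed effect of adding two particles at a uniformly chosen pair of sites. This effect vanishes unless both sites lie in the support, so the second difference is $O(s^2/m^2)$. Similarly, $|\bar h''|\le Cs^2$. Comparing sampling with and without replacement gives $|E_Bh-\bar h(z)|\le Cs^2/m$. For fixed $h$, a computation on monomials gives
$$E_Bh=\bar h(z)-\frac{\chi(z)\bar h''(z)}{2m}+O(m^{-2}).$$

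Write $V$, or $W$, as the telescoping sum of its increments over the dyadic scales $s\le\ell$. The increment at scale $s$ has range $Cs$ and has $L^1$ norm at most $Cs^{-5/2}$ at every density. Average it over a block twice as long as its support. This changes neither its Bernoulli means nor its mean under $E_B$. By (iii), the result is bounded by $Cs^{-5/2}$.

Since $\sum_s s^2s^{-5/2}<\infty$, the preceding estimates can be summed by dominated convergence, and the Bernoulli means converge in $C^2[0,1]$. By (A2), $E_zV-\sigma(z)=O(\ell^{-5})=o(k)$ and $E_zW-\sigma(z)=O(\ell^{-5/2})=o(k^{1/2})$. ∎

### 2. Replacement of the local mobility

Consider positive probability densities $f_t$ on the ring, for $0\le t\le T$. For $\omega=(t,y)$, let $\mu_\omega$ be the law with density $f_t$ translated by $y$. When a control is present, it is translated as well. Let $\langle\cdot\rangle$ be the uniform average over $\omega$, and put

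$$
\bar\mu=\langle\mu_\omega\rangle,\qquad \mathcal I=\langle\mathcal E(\sqrt{f_t})\rangle/L.
$$

Split $\sqrt f$ into $E_B\sqrt f$ and a remainder, and apply the Poincaré inequality. If $E_Bh=0$, this gives

$$
\langle|\mu_\omega(h)|\rangle\le C\big(m^3\mathcal I\,\|E_Bh^2\|_\infty\big)^{1/2}+Cm^3\mathcal I\,\|h\|_\infty. \tag{A4}
$$

The same splitting, with (A3) and (iii), gives

$$
\bar\mu\big((F^\ell)^4\big)\le C\ell+C\ell^{15}\mathcal I. \tag{A5}
$$

**Lemma 4.** *Let $B$ contain the support of $V$ and have length $m=2^im_0$, where $C_0\ell\le m_0\le2C_0\ell$. Then*

$$
|\bar\mu(V)-\bar\mu(E_BV)|\le C\big(\ell^2\sqrt{\mathcal I}+\ell^9\mathcal I+\sqrt{m\mathcal I}+m^2\mathcal I\big).
$$

*Proof.* For $m=m_0$, use (A4) with $E_BV^2\le C\ell$ and $|V|\le C\ell^6$.

To pass from length $m$ to length $2m$, split the larger block $B$ into halves $B'$ and $B''$, holding $n'$ and $n''$ particles. By translation invariance, the change in the mean is $\bar\mu(h)$, where
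$$h=\tfrac12(E_{B'}V'+E_{B''}V'')-E_BV$$
and $V'$, $V''$ are translates of $V$ supported in the two halves.

By Lemma 3, $h$ differs from a function of $n'+n''$ by at most $C(n'-n'')^2/m^2$. Since $E_Bh=0$, fact (ii) gives $\log E_Be^{\lambda mh}\le C\lambda^2$ for $|\lambda|\le\lambda_0$. The entropy inequality and (i) yield
$$|\bar\mu(h)|\le \frac{C(m^3\mathcal I+\lambda^2)}{\lambda m},\qquad 0<\lambda\le\lambda_0.$$
Optimizing over $\lambda$ gives $C(\sqrt{m\mathcal I}+m^2\mathcal I)$. Now sum over the doublings. ∎

### 3. Bounds for controls that are close to optimal

In Sections 3–6 we consider controls such that

$$
\Phi(Q)/L\ge\sigma k^2/2-k^3. \tag{A6}
$$

Let $f_t$ be the density of the controlled process. For the driven process we start from $\pi$, so that $\bar\mu=\pi$.

Apply (6) with $U_t=k\Gamma_{g_\ell}+\log\sqrt{f_t}$. The expectation of $\sum_xQ_x\nabla_xU_t$ is the time derivative of the bounded function $E[f_t(k\Gamma_{g_\ell}+\frac12\log f_t)]$. With $\alpha_x=c_x\sqrt{ff^x}$, symmetrization gives

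$$
E[f(Q^U_x-c_x)]=E[\alpha_x(\cosh kF^\ell_x-1)]-\tfrac12E[c_x(\nabla_x\sqrt f)^2].
$$

Since $\alpha_x\le c_x(f+f^x)/2$, we can choose $T\ge k^{-3}$ such that

$$
\Phi(Q)/L\le\bar\mu\big(c(\cosh kF^\ell-1)\big)-\mathcal I-\mathcal J+k^4,\qquad \mathcal J=\big\langle\mu_\omega\big(\mathsf h(Q_0|Q_0^U)\big)\big\rangle.
$$

Fix a small $\varepsilon>0$, and choose $m$ as in Lemma 4 with $mk\to\varepsilon$. Let $\rho_m$ be the density in a block of length $m$ centered at the origin. As $k\|F^\ell\|_\infty\to0$, we can expand the hyperbolic cosine. Lemmas 3 and 4 and (A5) then give

$$
\frac{\Phi(Q)}L\le\frac{k^2}2\,\bar\mu\Big(\sigma(\rho_m)-\frac{(\chi\sigma'')(\rho_m)}{2m}\Big)-(1-C\varepsilon^2)\mathcal I-\mathcal J+C\sqrt{\varepsilon k^3\mathcal I}+o(k^3). \tag{A7}
$$

Here we used that $k^{1/2}\ell^2$, $k^2\ell^9$, $k^4\ell^{15}$ and $k\ell$ all tend to zero.

By (C), there is $c_*>0$ such that

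$$
\sigma(z)\le\sigma+\sigma'(z-\rho)-c_*(z-\rho)^2,\qquad 0\le z\le1. \tag{A8}
$$

Moreover, $\bar\mu(\rho_m)=N/L$. Combining (A6)–(A8) for one small value of $\varepsilon$, and then using Lemma 4 again, we obtain

$$
\mathcal I+\mathcal J\le Ck^3,\qquad \bar\mu\big((\rho_m-\rho)^2\big)\le Ck,\qquad\bar\mu(V)\le C. \tag{A9}
$$

These bounds allow estimates to be transferred from the Bernoulli measure. If each $G_\omega$ depends on $M/k$ consecutive sites, fixed independently of $\omega$, then

$$
\langle\mu_\omega(G_\omega)\rangle\le C_M+\tfrac12\sup_\omega\log E_\rho e^{2G_\omega}. \tag{A10}
$$

To see this, take a union $B$ of boundedly many consecutive blocks of length $m$, containing the support and at least twice as long. By (i) and (A9), the averaged relative entropy with respect to $E_B$ is at most $C_M$. If $z$ is the density in $B$, then (iii) and the Cauchy–Schwarz inequality give
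$$E_Be^{G}\le C(E_\rho e^{2G})^{1/2}e^{C|B|(z-\rho)^2}.$$
The entropy inequality and (A9) now prove (A10).

We use two consequences of (A10), for functions of $O(1/k)$ sites.

- Uniformly bounded functions that tend to zero in Bernoulli probability also tend to zero in the averaged $L^1(\mu_\omega)$ norm. Laws of large numbers therefore transfer.
- Variables that are sub-Gaussian under $E_\rho$ have second moments of the same order under $\bar\mu$.

In particular, $\bar\mu(Y_k(\varphi)^2)\le C_M\,k\sum_x\varphi(kx)^2$ for $\varphi$ supported in $[-M,M]$. Along a subsequence, the finite-dimensional laws of $Y_k$ converge to those of a stationary random linear functional $Y$. We write $\mathbf E$ for its expectation and $S$ for its spectral measure:
$$\mathbf E\,Y(\varphi)^2=\int|\hat\varphi|^2\,dS.$$
Testing with modulated bumps shows that $S$ is bounded on unit intervals, uniformly in their position.

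We may assume that the second moments of $Y_k$ also converge. By Fatou's lemma, their limit has spectral measure $S+S^{\rm esc}$ with $S^{\rm esc}\ge0$. Finally, we may assume that
$$k^{-3}\mathcal I\to I,\qquad k^{-3}\big(\Phi(Q)/L-\sigma k^2/2\big)\to v.$$

Let $b_\varepsilon=\varepsilon^{-1}\mathbf 1_{[-\varepsilon/2,\varepsilon/2]}$. In (A7), use Taylor's formula where $|\rho_m-\rho|\le K\sqrt k$, and use (A8) elsewhere. Letting $k\to0$ and then $K\to\infty$ gives

$$
v\le a\int\hat b_\varepsilon^2\Big(\chi\frac{dq}{2\pi}-dS\Big)-\frac{c_*}2\int\hat b_\varepsilon^2\,dS^{\rm esc}-I+C\sqrt\varepsilon, \tag{A11}
$$

with $C$ independent of $\varepsilon$.

### 4. Diffusion and drift of the slow modes

Fix $\delta$, and take $g$, $F$, $\gamma$ and $e$ from Lemma 2. Define the corrected field

$$
\tilde Y(\varphi)=Y_k(\varphi)+k^{3/2}\sum_x\varphi'(kx)\tau_xg=Y_k(\varphi)+O(k^{1/2}).
$$

Let $\varphi_1,\dots,\varphi_p\in C_c^\infty$, let $H$ be smooth and bounded with bounded derivatives, and put $\tilde H=H(\tilde Y(\varphi_1),\dots,\tilde Y(\varphi_p))$. The following gradients vanish outside $O(1/k)$ bonds:

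$$
\nabla_x\tilde Y(\varphi)=k^{3/2}\varphi'(kx)F_x+O(k^{5/2}),\qquad
\nabla_x\tilde H=k^{3/2}F_x\sum_i\partial_iH\,\varphi_i'(kx)+O(k^{5/2}). \tag{A12}
$$

Define the Ornstein–Uhlenbeck generator, acting on functions of $Y$ or of $Y_k$, by

$$
\mathcal GH=D\sum_i\partial_iH\;Y(\varphi_i'')+D\chi\sum_{i,j}\partial_{ij}H\int\varphi_i'\varphi_j'.
$$

**Lemma 5.** *Under (A6), $\limsup\langle|\mu_\omega(k^{-2}\mathcal L\tilde H-\mathcal GH)|\rangle\le C\delta$, with $C$ independent of $\delta$.*

*Proof.* For one test function, consider the field
$$K_x=c_x\nabla_x\tilde Y-D\nabla_xY_k-k^{3/2}\sum_y\varphi'(ky)\tau_y\gamma_{x-y}=k^{3/2}\varphi'(kx)\tau_xe+O(k^{5/2}).$$
The term involving $\gamma$ has zero divergence. Therefore
$$\mathcal L\tilde Y(\varphi)=k^2DY_k(\varphi'')+\operatorname{div}K+O(k^{5/2}).$$

Taylor's formula gives
$$\mathcal L\tilde H=\sum_i\partial_iH\,\mathcal L\tilde Y(\varphi_i)+\tfrac12\sum_{i,j}\partial_{ij}H\sum_xc_x\nabla_x\tilde Y(\varphi_i)\nabla_x\tilde Y(\varphi_j)+O(k^{7/2}).$$
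By the law of large numbers, the last sum over $x$, divided by $k^2$, converges to $E_\rho[cF^2]\int\varphi_i'\varphi_j'$. Here $E_\rho[cF^2]=2D\chi+O(\delta^2)$.

It remains to estimate $G\operatorname{div}K$, where $G=\partial_iH$. By (A1) and the Cauchy–Schwarz inequality,
$$\langle|\mu_\omega(G\operatorname{div}K)|\rangle\le C\,\bar\mu\Big(\sum_xK_x^2\Big)^{1/2}\Big(\frac{\mathcal I}k+\bar\mu\Big(\sum_x|\nabla_xG|^2\Big)\Big)^{1/2}.$$
By (A9) and the law of large numbers, this is at most $(C\delta+o(1))k^2$. ∎

**Lemma 6.** *Let $m=\lfloor k^{-0.55}\rfloor$, and let $B_x$ be the block of length $m$ centered at $x$. Then*

$$
\sum_xc_xF_x^\ell\nabla_x\tilde H=k\sigma'\sum_i\partial_iH\;Y_k(\varphi_i')+\sum_xh_x+\mathrm{Rem}.
$$

*There are $O(1/k)$ terms $h_x$, and they satisfy*
$$E_{B_x}h_x=0,\qquad E_{B_x}|h_x|^2\le Ck^3,\qquad |h_x|\le Ck^{3/2}\ell^3.$$
*The remainder is $o(k)$ in the norm $\|\cdot\|_{\rho'}$, uniformly for $|\rho'-\rho|\le\sqrt k$. Under (A6), $\langle|\mu_\omega(\sum_xh_x+\mathrm{Rem})|\rangle=o(k)$.*

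*Proof.* We treat one index $i$, and write $G=\partial_iH$, $\varphi=\varphi_i$, $W_x=\tau_xW$ and $E_x=E_{B_x}$. The error in (A12) contributes $O(k^{3/2})$, by (A3) or (A9). The main term is $k^{3/2}\sum_x\varphi'(kx)GW_x$. Set
$$h_x=k^{3/2}\varphi'(kx)(E_xG)(W_x-E_xW_x).$$
These terms have the stated bounds. Two further terms are left.

The first contains $(G-E_xG)(W_x-E_xW_x)$. Under rearrangements of $B_x$, a corrected field varies only through a term of size $O(k^{3/2}m)$ and a linear statistic on $B_x$. The coefficients of this statistic sum to zero and are $O(k^{3/2}m)$. By (ii) and (A10), $G-E_xG$ is therefore $O(k^{3/2}m^{3/2})=O(k^{0.675})$, both in Bernoulli $L^4$ and in $L^2(\bar\mu)$. The other factor is $O(\ell^{1/4})$ and $O(1)$ in these respective norms. The total contribution is $O(k^{1.175}\ell^{1/4})=o(k)$.

The second is $k^{3/2}G\sum_x\varphi'(kx)E_xW_x$. If $\rho+\zeta_x$ is the density in $B_x$, Lemma 3 gives
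$$E_xW_x=\sigma+\sigma'\zeta_x+O(\zeta_x^2)+o(k^{1/2}).$$
The constant contributes $O(k^{3/2})$, because $\int\varphi'=0$. The linear term contributes $k\sigma'GY_k(\varphi')+o(k)$, because $km\to0$. The quadratic term contributes $O(k^{1/2}/m)=o(k)$.

Finally, (A4) gives $\langle|\mu_\omega(\sum_xh_x)|\rangle\le Ck^{1/2}(k^{0.675}+k^{0.72})=o(k)$. ∎

### 5. Upper bound for all controls

For real $U$ and a law $\mu$ with density $f$, (A1) and Young's inequality give
$$-\mu(\mathcal LU)\le\mathcal E(\sqrt f)+\tfrac12\sum_x\mu\big(c_x(\nabla_xU)^2\big).$$
Apply this to $U=k\sum_y\tau_y\tilde H$ and average over $\omega$. By (A12),
$$\nabla_0U=k^{3/2}F\,\mathsf G+O(k^{5/2}),\qquad \mathsf G=k\sum_{y,i}\varphi_i'(-ky)\,\tau_y\partial_iH.$$

The function $\mathsf G$ is bounded, and $|\tau_x\mathsf G-\mathsf G|\le Ck|x|$. Averaging over $|x|\le k^{-1/2}$ and using the law of large numbers, we can replace $cF^2$ by its Bernoulli mean in $\bar\mu(cF^2\mathsf G^2)$. Using Lemma 5 and then letting $\delta\to0$, we find

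$$
I+\mathbf E[\mathcal GH]+D\chi\,\mathbf E[\mathsf G_H^2]\ge0,\qquad \mathsf G_H=\sum_i\int\varphi_i'(-y)\,\partial_iH(\tau_yY)\,dy. \tag{A13}
$$

Since $Y$ has second moments, truncation extends (A13) to the sum of a bounded $H$ and a function $-Y(\psi)^2$. By continuity, $\psi$ can be any real even Schwartz function. For $H=-Y(\psi)^2$ and $\beta=\hat\psi^2$, the inequality reads

$$
I+\int2Dq^2\beta(1+2\chi\beta)\,dS-\int2D\chi q^2\beta\,\frac{dq}{2\pi}\ge0. \tag{A14}
$$

Let $\beta_\varepsilon\ge0$ solve (9) with $a$ replaced by $a\hat b_\varepsilon^2$. Then $\beta_\varepsilon\le\beta_*$, and away from $q=0$ it is the square of a smooth even function. Apply (A14) to $\beta_\varepsilon$ times squares of smooth cutoffs that increase to $\mathbf 1_{q\ne0}$. Adding the result to (A11) and using (10) gives

$$
v+aS(\{0\})+\frac{c_*}2\int\hat b_\varepsilon^2\,dS^{\rm esc}\le\int4D\chi^2q^2\beta_\varepsilon^2\,\frac{dq}{2\pi}+C\sqrt\varepsilon\le C_*+C\sqrt\varepsilon. \tag{A15}
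$$

Thus $v\le C_*$, which is the upper bound in Theorem 1(b).

### 6. Upper bound for short-range controls

Suppose now that $Rk\to0$. We show that $\mathbf E\,Y(\varphi)^2\ge\chi\|\varphi\|_2^2$. By continuity this also holds for $\varphi=b_\varepsilon$, so (A11) gives $v\le0$. This is the upper bound in Theorem 1(a), since controls violating (A6) satisfy it trivially.

Define $u_x$ by $\sqrt{Q_x}=\sqrt{c_x}\,e^{kF_x^\ell/2}(1+u_x)$. We have $\mathsf h(a|b)\ge(\sqrt a-\sqrt b)^2$ and $|(ff^x)^{1/4}-\sqrt f|\le|\nabla_x\sqrt f|$. Hence
$$\langle\mu_\omega(u_x^2)\rangle\le C(\mathcal I+\mathcal J)\le Ck^3.$$
Moreover,

$$
Q_x=c_x+kc_xF^\ell_x+2c_xu_x+O\big(k^2(F_x^\ell)^2+u_x^2\big). \tag{A16}
$$

Apply the controlled generator $\mathcal L^Q=\sum_xQ_x\nabla_x$ to $\tilde H=e^{i\tilde Y(\varphi)}$. The first two terms of (A16) are covered by Lemmas 5 and 6. The error term contributes $O(k^{5/2})$. The third term contributes $ik^2\tilde HX+O(k^3)$ in the averaged $L^1$ norm, where
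$$X=k\sum_x\varphi'(kx)z_x,\qquad z_x=2k^{-3/2}c_xu_xF_x.$$

The range of the control enters only at this point. The $z_x$ have bounded averaged second moments, so truncating them at level $K$ changes $X$ by $O(1/K)$ in the averaged $L^1$ norm. Each $z_x$ has range at most $R+C\ell$. The truncated sum therefore has Bernoulli variance $O(K^2(R+\ell)k)\to0$. By (A10), the real numbers $\theta_\omega=\mu_\omega(X)$ satisfy $\langle\mu_\omega|X-\theta_\omega|\rangle\to0$. We conclude that

$$
k^{-2}\mu_\omega(\mathcal L^Q\tilde H)=\mu_\omega\Big(\tilde H\big[iY_k(D\varphi''+\sigma'\varphi')-D\chi\|\varphi'\|_2^2+i\theta_\omega\big]\Big)+\mathrm{err}_\omega, \tag{A17}
$$

with $\langle|\mathrm{err}_\omega|\rangle\le C\delta+o(1)$. The estimates are uniform over test functions with a common support and bounded derivatives.

Let $(\varphi_s)_{0\le s\le s_0}$ be a smooth family with a common compact support and $\varphi_{s_0}=\varphi$. Put $\zeta_s=\partial_s\varphi_s+D\varphi_s''+\sigma'\varphi_s'$, and consider
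$$Z(s)=\mu_{(t+s/k^2,\,y)}\big(e^{i\tilde Y(\varphi_s)}\big).$$
Differentiate $Z$ using (A17). The term $i\theta$ changes only its phase. Since $|Z(0)|\le1$ and $Tk^2\to\infty$, we can average over $t\le T-s_0/k^2$ and over $y$, and then let $k\to0$ and $\delta\to0$. This gives

$$
|\mathbf E\,e^{iY(\varphi)}|\le\exp\Big(-D\chi\int_0^{s_0}\|\varphi_s'\|_2^2\,ds\Big)+\int_0^{s_0}\Big(\int|\hat\zeta_s|^2\,dS\Big)^{1/2}ds.
$$

Take for $\varphi_s$ the solution of the backward equation $\zeta_s=0$, multiplied by a spatial cutoff. As the cutoff is removed, the last term vanishes. For the exact solution, $2D\int_0^{s_0}\|\varphi_s'\|^2_2\,ds\to\|\varphi\|_2^2$ as $s_0\to\infty$. Hence
$$|\mathbf E\,e^{iY(\varphi)}|\le e^{-\chi\|\varphi\|_2^2/2}.$$
Replacing $\varphi$ by $\lambda\varphi$ and letting $\lambda\to0$ proves the variance bound.

### 7. Construction of controls

Let $f_t$ be positive densities and $J_t$ fields, periodic or constant in time, with $\partial_tf=-2\operatorname{div}J$. With $\alpha_x=c_x\sqrt{ff^x}$, define

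$$
Q_x=\Big(\sqrt{\alpha_x^2+J_x^2}+J_x\Big)\Big/f. \tag{A18}
$$

Then $f_t$ solves the master equation of this control. The rates are positive and periodic, so the payoff does not depend on the initial law.

Write $Q_xf=\alpha_xe^{s_x}$, so that $J_x=\alpha_x\sinh s_x$. Symmetrization gives
$$E[f\,\mathsf h(Q_x|c_x)]=E[\alpha_x(s_x\sinh s_x-\cosh s_x+1)]+\tfrac12E[c_x(\nabla_x\sqrt f)^2]+E[J_x\nabla_x\log\sqrt f].$$
The last term, summed over $x$, is a time derivative. So is $\sum_xE[J_x\nabla_x\Gamma_{g_\ell}]$. Since $s\sinh s-\cosh s+1\le\frac12\sinh^2s$, the payoff is at least the time average of

$$
\sum_xE\Big[\frac{k^2}2\alpha_x(F^\ell_x)^2-\frac{(J_x-k\alpha_xF_x^\ell)^2}{2\alpha_x}\Big]-\mathcal E(\sqrt f). \tag{A19}
$$

Taking $f=1$ and $J=kj$ gives a homogeneous control of range $C\ell\le k^{-1/4}$. By Lemma 1, its payoff per site is at least $\sigma k^2/2-o(k^3)$. This completes the proof of Theorem 1(a).

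For part (b) we use a product of tilts on cells that travel at the velocity $k\sigma'$.

**The densities.** Fix $M$ and orthonormal $\varphi_1,\dots,\varphi_p\in C_c^\infty(0,M)$. Let $H=\prod_iH_i(y_i)$, where each $H_i$ is smooth, even, positive and constant outside a compact set. For $\theta=y+s$, with $y$ an integer and $0\le s<1$, put
$$\tilde H_\theta=(1-s)\tau_y\tilde H+s\,\tau_{y+1}\tilde H.$$

Starting from the site $y$, divide the ring into cells of $n=\lceil M/k\rceil$ sites, leaving fewer than $n$ sites over. Let $\tilde H^{(i)}=\tau_{in}\tilde H_\theta$, which depends only on sites well inside the $i$-th cell. Let $f$ be proportional to $\prod_i\tilde H^{(i)}$. By exchangeability, the normalization does not depend on $\theta$.

As $L\to\infty$ at fixed $k$, the local limit theorem shows that any fixed number of cells become independent. Each has the law of a Bernoulli measure of some density $\rho'$, tilted by $\tilde H_\theta$. The value $\rho'$ is determined by requiring that the tilted mean density be $\rho$, and it does not depend on $\theta$.

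We claim that $\rho'=\rho+o(\sqrt k)$. At density $\rho+z\sqrt k$, the fields $Y_k$ and $\tilde Y$ converge, with all moments, to white noise of variance $\chi$ plus the constant $z$. The tilted mean of $Y(\mathbf 1_{[0,M]})$ in this limit increases strictly with $z$. It vanishes at $z=0$ because $H$ is even. This proves the claim.

**The fields.** Take $j$ from Lemma 1 at the density $\rho'$, and set
$$\Xi=\sum_xj_x\nabla_x\tilde H_\theta+\sigma'\,\partial_\theta\tilde H_\theta.$$
This function depends only on one cell. By (A1) and $\operatorname{div}j=0$, it has mean zero at every density. Its average over rearrangements of the cell is therefore zero.

In the norm $\|\cdot\|_{\rho'}$, Taylor's formula gives $\tau_1\tilde H-\tilde H=-k\sum_i\partial_iH\,Y_k(\varphi'_i)+o(k)$, and a unit translation changes the leading term by $o(k)$. Replacing $j$ by $cF^\ell$ in $\Xi$ costs $O(k^{1/2}\ell^{-5/2})=o(k)$. The leading terms in $\Xi$ thus cancel by Lemma 6. What remains is a sum of $O(1/k)$ terms of the type $h_x$ and a remainder of norm $o(k)$.

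Apply (i) to each $h_x$ on its own block, and to the remainder on the whole cell. Every bond belongs to $O(m)$ of the blocks, where $m=\lfloor k^{-0.55}\rfloor$. We obtain $\Xi=\operatorname{div}K$ for a field $K$ inside the cell, with

$$
\sum_x\|K_x\|_{\rho'}^2\le Ck^2m^3+n^2\,o(k^2)=o(1). \tag{A20}
$$

Let $K^{(i)}$ be the translate of $K$ to the $i$-th cell, and define
$$J_x=\frac k2\Big((f+f^x)\,j_x-\sum_i\frac{f}{\tilde H^{(i)}}\,K_x^{(i)}\Big).$$
No bond affects two factors of $f$, so $-2\operatorname{div}J=k\sigma'\partial_\theta f$. The choice $\theta=k\sigma't$ gives $\partial_tf=-2\operatorname{div}J$. The control (A18) has range at most $2M/k$, because the factors from distant cells cancel.

**The payoff.** We have $f^x/f=1+O(k^{3/2})$. The limiting law of two adjacent cells has a bounded density with respect to the Bernoulli measure of density $\rho'$. By Lemma 1 and (A20), the second term of (A19) is thus $o(k^3)$ per site. The first term is $k^2\bar\mu(V)/2+o(k^3)$ per site.

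In the limit, the variables $Y(\varphi_i)$ in a cell are independent, each with a Gaussian law tilted by $H_i$. Let $S_i$ be the variance of this tilted law, and let $D_i$ be the mean of $((\log\sqrt{H_i})')^2$ under it. By (A12) and the law of large numbers,
$$k^{-3}\mathcal I\to\frac{E_\rho[cF^2]}{2M}\sum_iD_i\|\varphi_i'\|_2^2.$$

All moments of the rescaled block densities are bounded. Lemmas 3 and 4, applied with blocks of length $\varepsilon/k$, therefore give
$$\frac{\bar\mu(V)-\sigma}{2k}=\frac aM\sum_i(\chi-S_i)\|b_\varepsilon*\varphi_i\|_2^2+O(\sqrt\varepsilon)+o(1).$$

Letting $\varepsilon\to0$ and $\delta\to0$, we see that controls of range $2M/k$ come arbitrarily close to the cubic coefficient

$$
\frac1M\sum_{i\le p}\Big[a(\chi-S_i)-D\chi D_i\|\varphi_i'\|_2^2\Big].
$$

Let $\varphi_i$ approach $\sqrt{2/M}\sin(q_ix)$ in $H_0^1(0,M)$, where $q_i=\pi i/M$. Let $H_i(y)$ approach $e^{-2\beta_iy^2}$, where $\beta_i=\beta_*(q_i)$. Then $S_i\to\chi/(1+4\chi\beta_i)$ and $D_i\to4\beta_i^2\chi/(1+4\chi\beta_i)$. By (9), the bracket tends to $4D\chi^2q_i^2\beta_i^2$.

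Letting $p\to\infty$ and then $M\to\infty$, these Riemann sums converge to the integral (10). This completes the proof of Theorem 1(b). ∎

### 8. Proof of Theorem 2

For the driven process, (A6) holds and $v=C_*$. Letting $\varepsilon\to0$ in (A15) gives $S(\{0\})=0$ and $S^{\rm esc}=0$. The latter equality gives the convergence of second moments.

The derivation of (A15) also shows that the left-hand side of (A14) tends to zero along a sequence $\beta_n=\hat\psi_n^2\le\beta_*$, with $\beta_n\to\beta_*$ on $q\ne0$.

Apply (A13) to $-Y(\psi_n)^2+\lambda H(Y(\varphi))$. The result is a nonnegative quadratic polynomial in $\lambda$. Its constant term tends to zero and its leading coefficient is fixed, so its linear coefficient tends to zero. By stationarity, this coefficient is
$$\mathbf E[\mathcal GH]-4D\chi\,\mathbf E\big[H'(Y(\varphi))\,Y(q^2\beta_n\varphi)\big],$$
where functions of $q$ act as Fourier multipliers. Since $q^2\beta_*$ is bounded, dominated convergence gives

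$$
\mathbf E\big[H'(Y(\varphi))\,Y(\Omega\varphi)\big]=D\chi\|\varphi'\|_2^2\;\mathbf E\big[H''(Y(\varphi))\big].
$$

By density, this identity holds whenever $\int(1+q^4)|\hat\varphi|^2(dS+dq)<\infty$. Take $H(y)=e^{iy}$ and $\varphi_t=e^{-t\Omega}\varphi$. The function $Z(t)=\mathbf E\,e^{iY(\varphi_t)}$ then satisfies
$$Z'(t)=D\chi\|\varphi_t'\|_2^2\,Z(t).$$
Because $S(\{0\})=0$, we have $Z(t)\to1$ as $t\to\infty$. Hence

$$
Z(0)=\exp\Big(-\frac12\int\frac{\chi Dq^2}{\Omega(q)}\,|\hat\varphi|^2\,\frac{dq}{2\pi}\Big).
$$

Every subsequential limit is thus the Gaussian field with variance (11). ∎

## Appendix B: Correctors

### 1. Proof of Lemma 2

We work on $\mathbb Z$. Put $\xi_x=(\eta_x-\rho)/\sqrt\chi$ and $\xi_A=\prod_{x\in A}\xi_x$. The $\xi_A$, for finite $A$, form an orthonormal basis. Join the sets $A\cup\{x\}$ and $A\cup\{x+1\}$ by an edge whenever $x,x+1\notin A$.

The component $J_x$ of a field expands in the functions
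$$d_x\xi_A=\sqrt\chi\,(\xi_{A\cup\{x\}}-\xi_{A\cup\{x+1\}}).$$
A field is therefore a flow on this graph. The fields $\gamma$ allowed in Lemma 2 are exactly the finite linear combinations of cycles.

Let $J_x=\tau_xJ$, with $J\in L^2$ orthogonal to every $\sum_x\tau_{-x}\gamma_x$. Its flow sums to zero along every cycle, so on the sets of size $n$ it is the gradient of a function $u$. By translation covariance, $u(A+1)-u(A)$ is a constant. For $n=1$, the corresponding part of $J$ is a multiple of $d_0$.

For $n\ge2$ the constant is zero. Indeed, $A$ and $A+1$ are joined by $n$ edges, and square summability makes the flow on these edges tend to zero as the diameter of $A$ grows. Thus $u$ is a function of the gaps between consecutive points, which range over $\mathbb N^{n-1}$.

On such functions, the graph energy is comparable to the nearest-neighbour energy of $\mathbb N^{n-1}$. One gap can be increased by moving at most $n$ points, and moving one point changes at most two gaps.

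Subtract from $u$ its mean on the cube of side $2s$. Multiply the result by a cutoff of slope $O(1/s)$ that is supported in this cube and equals one on the cube of side $s$. By the Poincaré inequality, the resulting gradients are bounded in $\ell^2$. They converge pointwise, hence weakly, to the gradient of $u$ as $s\to\infty$.

It follows that $J$ belongs to the closed span of $d_0$ and the functions $\nabla_0\Gamma_g$. Now $d_0$ is orthogonal to every $\nabla_0\Gamma_g$, and $E_\rho d_0^2=2\chi$. By (A2), the function $cF^\infty-Dd_0$ is orthogonal to this span. It therefore lies in the closure of the functions $\sum_x\tau_{-x}\gamma_x$, which proves the lemma. The orthogonality of $d_0$ to the gradients also gives $D\ge\min c$. ∎

### 2. Decay of the total current

Let $\mathcal H$ be the $\ell^2$ space of nonempty finite subsets of $\mathbb Z$ modulo translations. A local function $h$ defines the vector
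$$[h](A)=\sum_xE_\rho[h\,\xi_{A+x}].$$
If $h$ has range $s$, then $\|[h]\|\le C\sqrt s\,\|h\|_\rho$.

The formula $\mathcal L[h]=[\mathcal Lh]$ defines a symmetric operator on $\mathcal H$, with quadratic form
$$\mathsf E([h])=-\langle[h],\mathcal L[h]\rangle=\tfrac12E_\rho[c(\nabla_0\Gamma_h)^2].$$
In this appendix, $\langle\cdot,\cdot\rangle$ is the inner product. Uniformly in $\rho$, the form $\mathsf E$ is comparable to the form $\mathsf E_0$ obtained for $c=1$, which is the graph energy:
$$\mathsf E_0(u)=\sum_{A\cap\{0,1\}=\emptyset}(\partial u(A))^2,\qquad \partial u(A)=u(A\cup\{1\})-u(A\cup\{0\}).$$

Decompose the Bernoulli $L^2$ space according to $(\min A,\max A)$. Apart from a bounded number of terms near the two endpoints, each $c_x\nabla_x$ either annihilates a given block or maps it to itself. The exceptional terms have bounded norm, and they move the endpoints outwards by a bounded distance. By symmetry, the inward displacement is bounded too.

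Consequently, when $\mathcal H$ is graded by the diameter of $A$, the operator $\mathcal L$ is banded. Its diagonal blocks are finite matrices and its off-diagonal blocks are uniformly bounded. It is therefore essentially self-adjoint. Let $P_t=e^{t\mathcal L}$.

Conjugating $\mathcal L$ by $e^{\theta\min(\operatorname{diam},\,s)}$ changes its symmetric part by an operator of norm $O(\theta^2)$. Letting $s\to\infty$ gives

$$
\|e^{\theta\operatorname{diam}}P_tu\|\le e^{C\theta^2t}\,\|e^{\theta\operatorname{diam}}u\|,\qquad0\le\theta\le1. \tag{B1}
$$

The same argument works in the Bernoulli $L^2$ space, for any finite set of bonds, with the weight $\max_{x\in A}|x|$ in place of the diameter.

**Lemma 7.** *With $w=cd_0$, we have $\|P_t[w]\|\le Ct^{-19/10}$ for $t\ge1$, uniformly in $\rho$.*

*Proof.* Call $u$ *odd* if $u(-A)=-u(A)$. By (M), $[w]$ is odd and $P_t$ preserves oddness. We first prove that there is a constant $C_1$ with the following property. For every $K\ge1$, all sufficiently large $t$, all $\rho$ and all odd $u$,

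$$
\|P_{Kt}u\|\le C_1K^{-2}\,\|e^{\operatorname{diam}/\sqrt t}\,u\|. \tag{B2}
$$

It suffices to bound the limsup along an arbitrary sequence with $t=\lambda^2\to\infty$, $\rho\to\rho_*\in[0,1]$ and $\|e^{\operatorname{diam}/\lambda}u\|\le1$. Put $v(s)=P_{s\lambda^2}u$. The spectral theorem gives
$$\lambda^2\mathsf E(v(s))\le1/s,\qquad \|\partial_sv\|\le1/s,\qquad \int_0^\infty\lambda^2\mathsf E(v(s))\,ds\le1.$$

*Compactness.* Odd vectors vanish on sets of size one or two. Regard the part of $v$ on sets of size $n\ge3$ as a step function of the gaps divided by $\lambda$, normalized isometrically in $L^2(\mathbb R_+^{n-1})$.

The energy bounds, (B1) and the Kolmogorov–Riesz theorem give a subsequence along which these functions converge in $L^2$ to limits $V_n(s)$ for all $s>0$. We may also assume that the initial values converge weakly, and that the discrete gradients converge weakly in space-time. The numbers $m_n=\|e^{\operatorname{diam}}V_n(0)\|$ satisfy $\sum m_n^2\le1$.

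No norm escapes to large $n$. To see this, let $P^0$ be the semigroup of $\mathsf E_0$, which is that of simple exclusion modulo translations. For every vector $v$,
$$\|v\|^2\le\varepsilon\lambda^2\mathsf E_0(v)+\langle v,P^0_{\varepsilon\lambda^2}v\rangle.$$
By Liggett's inequality [21], the probability that $n$ exclusion particles all lie in a given interval is at most the corresponding probability for independent walks. Sum this bound over a grid of overlapping intervals of length $2M\lambda$. For any initial set, the probability that the diameter at time $\varepsilon\lambda^2$ is at most $M\lambda$ is then at most $C\vartheta^{n-1}$, where $\vartheta=\vartheta(\varepsilon,M)<1$.

By the Schur test and (B1), the squared norm of $v(K)$ on sets of size at least $n$ is at most $C_K(\varepsilon+e^{-M}+\vartheta^{n-1})$. Hence
$$\|v(K)\|^2\to\sum_n\|V_n(K)\|^2.$$

*The limit equation.* Let $\psi$ be smooth and compactly supported on $[0,\infty)^{n-1}$. On sets of size $n$, let $p=\lambda^{-(n-1)/2}\psi(\text{gaps}/\lambda)$.

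If $0<\rho_*<1$, take $g$, $\gamma$, $e$ and $D$ from Lemma 2 at $\rho_*$, with $\|e\|_{\rho_*}\le\delta\sqrt\chi$. If $\rho_*$ is $0$ or $1$, take $g=\gamma=0$, let $D$ be the jump rate of an isolated particle or hole, and put $e=(c-D)d_0$. In both cases $D\ge\min c$ and $\limsup\|e\|_\rho/\sqrt\chi\le\delta$.

Let $\zeta$ be a Lipschitz cutoff that vanishes on $[0,1]$ and equals one on $[2,\infty)$. Define
$$G=\sum_A\zeta\Big(\frac{\operatorname{dist}(A,0)}{\varepsilon\lambda}\Big)\,\partial p(A)\,\xi_A.$$
This function does not depend on the sites within distance $\varepsilon\lambda$ of the origin. It has $O(\lambda^{n-1})$ coefficients, each of size $O(\lambda^{-(n+1)/2})$. A unit move of the points changes a coefficient by $O_\varepsilon(\lambda^{-(n+3)/2})$. Therefore
$$\|G\|_\rho\le C/\lambda,\qquad \|\tau_1G-G\|_\rho\le C_\varepsilon\lambda^{-2},\qquad\sum_x\|\nabla_xG\|_\rho\le C_\varepsilon\lambda^{-3/2}.$$
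Removing the cutoff changes $G$ by at most $C\sqrt\varepsilon/\lambda$.

Put $\tilde p=p+\chi^{-1/2}[Gg]$. These estimates give $\|\tilde p-p\|\to0$ and, in $L^2$,
$$c\,\nabla_0\Gamma_{\tilde p}=\chi^{-1/2}\Big(DGd_0+Ge+\sum_x\tau_{-x}(G\gamma_x)\Big)+o(1/\lambda).$$
The field $G\gamma$ is divergence free, so the last sum is orthogonal to all gradients. Since $G$ and $e$ are independent, it follows that
$$|\mathsf E(\tilde p,v)-D\,\mathsf E_0(p,v)|\le C\big(\delta+\sqrt\varepsilon+o(1)\big)\lambda^{-1}\mathsf E(v)^{1/2}.$$

Now pass to the limit in $\langle v(s)-v(0),\tilde p\rangle=-\lambda^2\int_0^s\mathsf E(\tilde p,v)$, and let $\delta,\varepsilon\to0$. We find that $V_n$ is the finite-energy solution of the heat equation with diffusivity $D$ in the ordered positions, with Neumann boundary conditions. Its symmetric extension therefore solves $\partial_sV_n=D\Delta V_n$ on $\mathbb R^n$ modulo translations.

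*Decay of the limit.* The Fourier transform of $V_n(0)$ is defined on the hyperplane $\sum q_i=0$. Its derivatives up to third order are bounded by $C_nm_n$. It is odd, so its value and its Hessian vanish at zero. Its gradient vanishes there too, because a permutation-invariant linear form is a multiple of $\sum q_i$. It is thus bounded by $C_nm_n|q|^3$, and
$$\|V_n(K)\|^2\le C_nm_n^2K^{-3-(n-1)/2}\le C_nm_n^2K^{-4}.$$

For $n\ge9$ we need a constant independent of $n$. In the coordinates $x_i-x_n$, the symbol of $-\Delta$ is at least $q_1^2+\dots+q_8^2$. The $L^1\to L^2$ bound for the heat kernel in these eight variables gives $\|V_n(K)\|^2\le Cm_n^2K^{-4}$. Summing over $n$ proves (B2).

*Iteration.* Put $\mathcal M(t)=\|e^{\operatorname{diam}/\sqrt t}P_t[w]\|$. Hölder's inequality gives
$$\mathcal M(Kt)\le\|P_{Kt}[w]\|^{39/40}\,\|e^{40\operatorname{diam}/\sqrt{Kt}}P_{Kt}[w]\|^{1/40}.$$
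Take $K\ge1600$, and apply (B2) and (B1) over the time interval $[t,Kt]$. For large $t$ this gives $\mathcal M(Kt)\le CK^{-1.95}\mathcal M(t)$, with $C$ independent of $K$. Fix $K$ so large that $CK^{-1.95}\le K^{-1.9}$, and iterate. The starting value is bounded uniformly in $\rho$ by (B1), and $\|P_t[w]\|$ is nonincreasing between the times of the iteration. ∎

### 3. Proof of Lemma 1

Let $t_\ell=\ell^{19/10}$ and $\mathcal L^\ell=\sum_{|x|\le\ell}c_x\nabla_x$. Define
$$w_t=e^{t\mathcal L^\ell}w,\qquad g_\ell=\int_0^{t_\ell}w_t\,dt.$$
The function $g_\ell$ does not depend on $\rho$. It is odd under reflection, has range $\ell+C$ and is bounded by $Ct_\ell$. Hence $|F^\ell|\le C\ell^3$.

Apply the $L^2$ version of (B1) with $\theta=t_\ell^{-1/2}$. For $t\le t_\ell$, the part of $w_t$ involving a site at distance at least $\ell$ has norm at most $Ce^{-\ell^{1/20}}$. Only this part, and boundedly many bonds, contribute to $(\mathcal L-\mathcal L^\ell)w_t$. By Duhamel's formula, the vector
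$$z=[g_\ell]-\int_0^{t_\ell}P_t[w]\,dt$$
and its image $\mathcal Lz$ are both smaller than any power of $1/\ell$. The same is then true of $\mathsf E(z)$.

We have
$$E_\rho[c(d_0+\nabla_0\Gamma_g)^2]=E_\rho[cd_0^2]-4\langle[w],[g]\rangle+2\mathsf E([g]).$$
By the spectral theorem, $\int_0^tP_s[w]\,ds$ approaches the minimizer in the energy norm as $t\to\infty$. Lemma 7 thus gives
$$\|F^\ell-F^\infty\|_\rho^2\le C\int_{t_\ell}^\infty\|P_t[w]\|^2\,dt+C\,\mathsf E(z)\le Ct_\ell^{-2.8}\le C\ell^{-5}.$$

It remains to construct $j$. Put $h=w+\mathcal Lg_\ell$, so that $\operatorname{div}(cF^\ell)=\Gamma_h$ on a large ring. Since $[h]=P_{t_\ell}[w]+\mathcal Lz$, we have $\|[h]\|^2\le Ct_\ell^{-3.8}$. The function $h$ is odd under reflection, so it has mean zero at every density. Define
$$h'=\frac1\ell\sum_{y=1}^{\ell}\ \sum_{\min A=y}[h](A)\,\xi_A.$$
Then $\Gamma_{h'}=\Gamma_h$ and $\|h'\|_\rho^2=\|[h]\|^2/\ell$.

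The function $h'$ is supported in an interval $B$ of length $C\ell$ and has mean zero at every density, so $E_Bh'=0$. By (i), $h'=\operatorname{div}K$ with $\sum_x\|K_x\|_\rho^2\le C\ell\,\|[h]\|^2$. Set
$$j=cF^\ell-\sum_x\tau_{-x}K_x.$$
Then $\operatorname{div}j=\Gamma_h-\Gamma_{h'}=0$, and
$$\|j-cF^\ell\|_\rho^2\le C\ell^2t_\ell^{-3.8}\le C\ell^{-5}.\qquad∎$$

## References

[1] R. Chetrite and H. Touchette, *Variational and optimal control representations of conditioned and driven processes*, J. Stat. Mech. P12001 (2015).

[2] R. Chetrite and H. Touchette, *Nonequilibrium Markov processes conditioned on large deviations*, Ann. Henri Poincaré **16**, 2005 (2015).

[3] R. M. L. Evans, *Rules for transition rates in nonequilibrium steady states*, Phys. Rev. Lett. **92**, 150601 (2004).

[4] R. L. Jack and R. M. L. Evans, *Absence of dissipation in trajectory ensembles biased by currents*, arXiv:1602.03815.

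[5] R. L. Jack and P. Sollich, *Effective interactions and large deviations in stochastic processes*, arXiv:1501.01154.

[6] C. Appert-Rolland, B. Derrida, V. Lecomte and F. van Wijland, *Universal cumulants of the current in diffusive systems on a ring*, Phys. Rev. E **78**, 021122 (2008).

[7] T. Bodineau, B. Derrida, V. Lecomte and F. van Wijland, *Long range correlations and phase transitions in non-equilibrium diffusive systems*, J. Stat. Phys. **133**, 1013 (2008).

[8] R. L. Jack, I. R. Thompson and P. Sollich, *Hyperuniformity and phase separation in biased ensembles of trajectories for diffusive systems*, Phys. Rev. Lett. **114**, 060601 (2015).

[9] V. Popkov, G. M. Schütz and D. Simon, *Asymmetric simple exclusion process on a ring conditioned on enhanced flux*, arXiv:1007.4892.

[10] B. Dagallier, *Fluctuations and correlations in weakly asymmetric simple exclusion on a ring subject to an atypical current*, arXiv:2310.16793.

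[11] S. R. S. Varadhan, *Nonlinear diffusion limit for a system with nearest neighbor interactions II*, in *Asymptotic Problems in Probability Theory* (Longman, 1993).

[12] T. Funaki, K. Uchiyama and H.-T. Yau, *Hydrodynamic limit for lattice gas reversible under Bernoulli measures*, IMA Vol. Math. Appl. **77**, 1 (1996).

[13] L. Bertini, A. Faggionato and D. Gabrielli, *Large deviation principles for nongradient weakly asymmetric stochastic lattice gases*, arXiv:1011.1082.

[14] C. Gu and B. Zhou, *Quadratic fluctuations of speed-change Kawasaki dynamics*, arXiv:2607.01629.

[15] T. Funaki, C. Gu and H. Wang, *Quantitative homogenization and hydrodynamic limit of non-gradient exclusion process*, arXiv:2404.12234.

[16] M. Avellaneda and F.-H. Lin, *Compactness methods in the theory of homogenization*, Comm. Pure Appl. Math. **40**, 803 (1987).

[17] E. B. Davies, *Explicit constants for Gaussian upper bounds on heat kernels*, Amer. J. Math. **109**, 319 (1987). For particle systems, see E. Janvresse, C. Landim, J. Quastel and H.-T. Yau, Ann. Probab. **27**, 325 (1999).

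[18] P. Gonçalves and M. Jara, *Nonlinear fluctuations of weakly asymmetric interacting particle systems*, Arch. Ration. Mech. Anal. **212**, 597 (2014).

[19] T.-Y. Lee and H.-T. Yau, *Logarithmic Sobolev inequality for some models of random walks*, Ann. Probab. **26**, 1855 (1998). See also H.-T. Yau, Commun. Math. Phys. **181**, 367 (1996).

[20] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. **58**, 13 (1963).

[21] T. M. Liggett, *Interacting Particle Systems* (Springer, 1985), Proposition VIII.1.7.
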